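# The exact worst-case error of the Gram low-rank approximation (under a normwise model of rounding errors)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tall matrix $A\in\mathbb{R}^{m\times n}$ can be compressed cheaply by projecting it onto the $k$ leading eigenvectors of $G=A^TA$. Mary modeled the rounding errors of this method by a symmetric perturbation of $G$ of Frobenius norm at most $\eta$, and bounded the resulting error up to constants depending on the dimensions. Under the same model we determine the worst-case error exactly, for every $A$, $k$, and $\eta$, and in every Schatten $p$-norm with $p\ge2$. No singular value gap is needed. The worst case is reached when the computed eigenvectors are the right singular vectors of $A$, up to a reordering and one rotation of two consecutive vectors. We also obtain explicit estimates in the Frobenius norm. A linear program gives the worst-case excess of the squared error over the optimum to within a factor 4. The error itself exceeds the optimum by at most $\min(\sqrt2\,\eta/\sigma_k,(2r)^{1/4}\sqrt\eta)$, where $r=\min(k,n-k)$, and both constants are best possible. When the perturbation is only bounded in the spectral norm, we find the worst-case spectral error in closed form and the excess to within a factor 8. All attainability statements refer to the model, rather than to a particular floating-point implementation.

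**Key words.** low-rank approximation, Gram matrix, rounding error analysis, worst-case error, Schur–Horn theorem

**AMS subject classifications.** 65F55, 65G50, 15A42

## 1. Introduction

Let $A\in\mathbb{R}^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$ and right singular vectors $V=[v_1\dots v_n]$. For $1\le k<n$, a best rank-$k$ approximation is $\bar A=A\bar V\bar V^T$, where $\bar V=[v_1\dots v_k]$. The $v_i$ are eigenvectors of the Gram matrix $G=A^TA$, which leads to the Gram low-rank approximation (Gram LRA) of Algorithm 1.1.

> **Algorithm 1.1** Gram LRA.
>
> **Input:** $A$ and a rank $k$ (or a rule that selects $k$ after step 2).
> **Output:** the factors of the approximation $A\bar W\bar W^T$.
>
> 1. Form $G=A^TA$.
> 2. Diagonalize it as $W\Lambda W^T$, with nonincreasing eigenvalues.
> 3. Let $\bar W$ hold the first $k$ columns of $W$, and return $A\bar W$ and $\bar W$.

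For $m\gg n$ nearly all the work lies in matrix products, and the method is widely used to round low-rank tensors [1]. Its behavior in precision $u$ was analyzed by Mary [9]. He modeled the errors of steps 1 and 2 by a symmetric perturbation $\Delta G$ with $\|\Delta G\|\le\eta=c_{m,n}u\|A\|^2$. For a rank such that $\|A-\bar A\|\le\varepsilon\|A\|$, his main result [9, Thm. 3.1] is

$$\|A-A\bar W\bar W^T\|\le c_{m,n,k}\Big(\varepsilon\|A\|+\sum_{b}\min\Big(u\frac{\|A\|^2}{\|\Sigma_b\|},\|\Sigma_b\|\Big)\Big), \tag{1.1}$$

where the diagonal blocks $\Sigma_b$ are clusters of the first $k$ singular values. The relative error is therefore of order at most $\varepsilon+\min(u\sigma_1/\sigma_k,\sqrt u)$.

The constant $c_{m,n,k}$ is unspecified, and it also multiplies the truncation error. Hence (1.1) cannot tell how close Gram LRA comes to the optimum. Bounds with constant one on the truncation error are known from randomized linear algebra [4, 5] and from principal component analysis [11]. We recall them in Subsection 2.3; they can be too large by an arbitrary factor. More recently, Carson, Ma, and Shao [3] proved high relative accuracy for an untruncated Gram SVD of a full-rank matrix, by forming $G$ in higher precision. To our knowledge, the worst-case error of Algorithm 1.1 for a given matrix has not been determined.

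We determine it here under the hypotheses of [9]. Theorem 3.1 gives the exact value in all Schatten $p$-norms with $p\ge2$, together with a perturbation that attains it. No bound valid under these hypotheses can therefore be smaller, for any matrix. Theorem 4.1 gives explicit two-sided estimates with absolute constants, which imply (1.1). We make no use of eigenvector perturbation bounds. Our starting point is that, once the computed eigenvalues are fixed, $\|\Delta G\|^2$ is an affine function of the Rayleigh quotients of the computed eigenvectors. The worst case is then a maximum of a convex function over a polytope.

Section 2 sets out the model and the classical tools. The exact analysis is in Section 3 and the explicit estimates are in Section 4. Section 5 treats perturbations bounded in the spectral norm. Section 6 works out three examples, and Section 7 concludes.

We write $\|\cdot\|$ for the Frobenius and Euclidean norms, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_{S_p}$ for the Schatten $p$-norm, and $|\cdot|_p$ for the vector $p$-norm. We set $t_+=\max(t,0)$, $s_i=\sigma_i^2$, $s=(s_1,\dots,s_n)$, and $r=\min(k,n-k)$.

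## 2. Technical preliminaries and known bounds

### 2.1. Assumptions

We adopt the model of [9, sect. 2.1]. The computed decomposition satisfies

$$W\Lambda W^T=G+\Delta G,\qquad W^TW=I,\qquad \|\Delta G\|\le\eta, \tag{2.1}$$

where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, $\lambda_1\ge\dots\ge\lambda_n$, and $\eta>0$ is arbitrary. Equal computed eigenvalues may be ordered in any way. Any such tie can be broken by an arbitrarily small increase of $\eta$. The error in the final product $A\bar W$ is a separate additive term, bounded in [9, sect. 5], and we leave it out.

Write $W=[\bar W\ W_\perp]$ and $R=A-A\bar W\bar W^T=AW_\perp W_\perp^T$, so that

$$\|R\|_{S_p}^2=\|W_\perp^TGW_\perp\|_{S_{p/2}}. \tag{2.2}$$

For given $A$, $k$, and $\eta$, the worst-case error and the worst-case excess are

$$\omega_p=\max\|R\|_{S_p},\qquad \mathcal E=\omega_2^2-\|A-\bar A\|^2 .$$

The maximum is over the compact set of pairs $(W,\Lambda)$ satisfying (2.1). If the algorithm selects the rank itself, our upper bounds apply to the rank it returns.

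### 2.2. Diagonals of symmetric matrices

Let $\Pi$ be the convex hull of all permutations of the vector $s$. By Birkhoff's theorem [2, Chap. II], it is the set of vectors $Ds$ with $D$ doubly stochastic.

**Theorem 2.1** (Schur–Horn [7]). *A vector $z$ is the diagonal of $Q^TGQ$ for some real orthogonal $Q$ if and only if $z\in\Pi$.*

If $z$ is the diagonal of $Q^TGQ$ and $y\in\mathbb R^n$, expanding the square gives

$$\|Q\operatorname{diag}(y)Q^T-G\|^2=F(y,z):=\|s\|^2-2y^Tz+\|y\|^2 . \tag{2.3}$$

This is the identity behind the Hoffman–Wielandt theorem [6]. Note that $F$ is affine in $z$, and that

$$F(y,z)=\|s\|^2-\|z\|^2+\|y-z\|^2. \tag{2.4}$$

For $1\le l<n$ and $0\le\delta\le(s_l-s_{l+1})/2$, define the nonincreasing vector

$$s(l,\delta)=(s_1,\dots,s_{l-1},\ s_l-\delta,\ s_{l+1}+\delta,\ s_{l+2},\dots,s_n). \tag{2.5}$$

It is the diagonal of $Q^TGQ$ when $Q$ is obtained from $V$ by rotating columns $l$ and $l+1$ through an angle $\theta$ with $(s_l-s_{l+1})\sin^2\theta=\delta$. The next lemma combines two standard facts about polytopes.

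**Lemma 2.2.** *A convex function on $\mathbb R^n$, restricted to a nonempty set $\{z\in\Pi: y^Tz\ge c\}$, attains its maximum at a permutation of some $s(l,\delta)$.*

*Proof.* The maximum is attained at an extreme point $z$ of this set. Suppose $z$ were in the relative interior of a face of $\Pi$ of dimension at least two. We could then move it in two opposite directions within that face without changing $y^Tz$. So $z$ is a vertex of $\Pi$ or lies on an edge.

Each face consists of the maximizers of a linear form $q^Tz$. Order the level sets of $q$ by decreasing value. By the rearrangement inequality, the maximizing permutations of $s$ assign to each level set the next block of consecutive entries of $s$, in any order. The face is thus a product of polytopes, one for each block. A block of size $b$ contributes dimension $0$ if its entries are equal, and $b-1$ otherwise. An edge therefore has exactly one nonconstant block, of the form $(s_l,s_{l+1})$. ∎

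### 2.3. Known bounds

Reiss and Wahl [11, Prop. 2.2] show that

$$\mathcal E\le\min\Big(\sqrt{2k}\,\eta,\ \frac{2\eta^2}{s_k-s_{k+1}}\Big). \tag{2.6}$$

They also derive finer bounds, in expectation, for sample covariance matrices. Drineas, Kannan, and Mahoney [5] have a Frobenius bound of the first type and, when $G+\Delta G$ is positive semidefinite, the spectral bound

$$\|R\|_2^2\le s_{k+1}+2\|\Delta G\|_2 . \tag{2.7}$$

Drineas and Ipsen [4] extend these gap-free bounds to other Schatten norms. In all these deterministic bounds, the added term involves at most two singular values of $A$.

## 3. An exact error analysis

### 3.1. Analysis

Fix $2\le p\le\infty$. We call a triple $(J,y,z)$ *feasible* if $J\subset\{1,\dots,n\}$ has $n-k$ elements and

$$z\in\Pi,\qquad y_i\ge y_j\ \text{ for } i\notin J,\ j\in J,\qquad F(y,z)\le\eta^2 .$$

The set $J$ stands for the discarded directions, $y$ for the computed eigenvalues, and $z$ for the Rayleigh quotients. We first show that

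$$\omega_p^2=\max\{\,|z_J|_{p/2}:\ (J,y,z)\text{ feasible}\,\}, \tag{3.1}$$

where $z_J=(z_j)_{j\in J}$.

*From a triple to a perturbation.* Given a feasible triple, take an orthogonal $Q$ such that $Q^TGQ$ has diagonal $z$, and set

$$\Delta G=Q\operatorname{diag}(y)Q^T-G . \tag{3.2}$$

By (2.3), $\|\Delta G\|\le\eta$. Sorting the columns of $Q$ according to $y$ gives a decomposition (2.1) in which $W_\perp$ consists of the columns indexed by $J$. The diagonal of $W_\perp^TGW_\perp$ is then $z_J$, up to order. Deleting off-diagonal entries does not increase a Schatten norm of index $p/2\ge1$ [2, Chap. IV]. So (2.2) gives $\|R\|_{S_p}^2\ge|z_J|_{p/2}$.

*From a perturbation to a triple.* Given (2.1), let the orthogonal matrices $Z_1$ and $Z_2$ diagonalize $\bar W^TG\bar W$ and $W_\perp^TGW_\perp$. Put $Q=[\bar WZ_1\ \ W_\perp Z_2]$ and $J=\{k+1,\dots,n\}$. Let $z$ and $y$ be the diagonals of $Q^TGQ$ and $Q^T(G+\Delta G)Q$. Then $z\in\Pi$ and $\|R\|_{S_p}^2=|z_J|_{p/2}$. For $i\le k<j$ we have $y_i\ge\lambda_k\ge\lambda_{k+1}\ge y_j$.

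All the off-diagonal entries of $Q^TGQ$ lie in its two off-diagonal blocks, and their squares sum to $\|s\|^2-\|z\|^2$. These blocks vanish in $Q^T(G+\Delta G)Q$, so they reappear with the opposite sign in $Q^T\Delta GQ$. The diagonal of the latter matrix is $y-z$. By (2.4),

$$\eta^2\ge\|\Delta G\|^2\ge\|s\|^2-\|z\|^2+\|y-z\|^2=F(y,z).$$

The triple is feasible, and (3.1) is proved.

*Reduction to one rotation.* Take a maximizing triple in (3.1) and keep $J$ and $y$ fixed. The constraint $F(y,z)\le\eta^2$ has the form $y^Tz\ge c$, and $|z_J|_{p/2}$ is convex in $z$. By Lemma 2.2 we may take $z$ to be a permutation of some $s(l,\delta)$. After relabeling the indices in $J$, $y$, and $z$ simultaneously, we have $z=s(l,\delta)$.

*Elimination of $y$.* The ordering constraint says that some number $\mu$ satisfies $y_i\ge\mu\ge y_j$ for all $i\notin J$ and $j\in J$. For a given $\mu$, (2.4) is minimized by

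$$y_i=\max(z_i,\mu)\quad(i\notin J),\qquad y_j=\min(z_j,\mu)\quad(j\in J). \tag{3.3}$$

For $z=s(l,\delta)$ we have $\|s\|^2-\|z\|^2=2\delta(s_l-s_{l+1}-\delta)$. The least possible value of $F(y,z)$ is therefore

$$\beta(J,l,\delta)=2\delta(s_l-s_{l+1}-\delta)+\min_{\mu}\Big(\sum_{i\notin J}(\mu-z_i)_+^2+\sum_{j\in J}(z_j-\mu)_+^2\Big). \tag{3.4}$$

The first term is the cost of rotating two singular vectors. The second is the cost of making the algorithm discard the directions in $J$.

*The shape of $J$ when $p=2$.* Let $(J,l,\delta)$ be optimal for $p=2$. Put $z=s(l,\delta)$, and take $y$ from (3.3) with $\mu$ the minimizer in (3.4). By (3.1), $z$ maximizes $\sum_{j\in J}z'_j$ over the vectors $z'\in\Pi$ with $F(y,z')\le\eta^2$. This is a linear program. By duality there is a $\gamma\ge0$ such that $z$ maximizes $q^Tz'$ over all of $\Pi$, where $q=\mathbf 1_J+\gamma y$ and $\mathbf 1_J$ is the indicator vector of $J$.

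Exchanging two entries of $z$ cannot increase $q^Tz$, so $(q_j-q_i)(z_j-z_i)\ge0$ for all $i$ and $j$. For $i\notin J$ and $j\in J$,

$$q_j-q_i=1-\gamma\big((z_i-\mu)_++(\mu-z_j)_+\big).$$

Put $d=1/\gamma\in(0,\infty]$ and divide the real line into the six possibly empty ranges

$$(\mu+d,\infty),\quad\{\mu+d\},\quad[\mu,\mu+d),\quad(\mu-d,\mu),\quad\{\mu-d\},\quad(-\infty,\mu-d).$$

Suppose that $z_i$ and $z_j$ lie in the same range.

- In the first and last ranges $q_j<q_i$, so $z_j\le z_i$.
- In the third and fourth ranges $q_j>q_i$, so $z_j\ge z_i$.
- In the other two ranges $z_j=z_i$.

Exchanging indices with equal entries of $z$ changes neither (3.4) nor the objective. Since $z$ is nonincreasing, we can therefore arrange that the indices of $J$ in each range are consecutive.

### 3.2. Summary and discussion

We have proved the following result.

**Theorem 3.1.** *Let $A\in\mathbb R^{m\times n}$, $1\le k<n\le m$, $\eta>0$, and $2\le p\le\infty$. Under the model (2.1), the worst-case error of Algorithm 1.1 is given by*

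$$\max\|A-A\bar W\bar W^T\|_{S_p}^2=\max\big\{\,|s(l,\delta)_J|_{p/2}:\ \beta(J,l,\delta)\le\eta^2\,\big\}, \tag{3.5}$$

*where $|J|=n-k$, $1\le l<n$, $0\le\delta\le(s_l-s_{l+1})/2$, and $s(l,\delta)$ and $\beta$ are defined in (2.5) and (3.4). The maximum is attained by the perturbation (3.2), with $y$ given by (3.3) and with $Q$ equal to $V$ apart from a rotation of columns $l$ and $l+1$. For $p=2$ it suffices to consider sets $J$ that are unions of at most six intervals of indices.*

Thus, however large the matrix, a worst perturbation discards some of the wrong singular vectors and mixes at most one pair. For $p=2$ only polynomially many pairs $(J,l)$ remain. Each leaves a problem in the single variable $\delta$, with an affine objective and a piecewise quadratic constraint.

The reduction also covers an adaptive rank when $p=2$. In that case we may start from the triple with $y=(\lambda_1,\dots,\lambda_n)$ and $z$ the diagonal of $W^TGW$, and the reduction to one rotation only relabels $y$. So the error of every outcome of (2.1) is matched or exceeded by an outcome with the same $\Lambda$, in which $W$ is $V$ up to one rotation and a reordering. Any rule based on $\Lambda$ selects the same rank in both.

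When the truncation falls in a gap, (3.5) has a closed form.

**Corollary 3.2.** *If $g=s_k-s_{k+1}>\sqrt2\,\eta$, then for $2\le p\le\infty$*

$$\omega_p^2=|(s_{k+1}+\phi,\ s_{k+2},\dots,s_n)|_{p/2},\qquad \phi=\tfrac12\big(g-\sqrt{g^2-2\eta^2}\big).$$

*In particular, $\mathcal E=\phi$.*

*Proof.* Let $z=s(l,\delta)$. If $J\ne\{k+1,\dots,n\}$, there are indices $j\le k<i$ with $j\in J$ and $i\notin J$. The minimum in (3.4) is then at least $(z_k-z_{k+1})^2/2$. For $l\ne k$ this is at least $g^2/2$. For $l=k$ we get

$$\beta\ge2\delta(g-\delta)+(g-2\delta)^2/2=g^2/2 .$$

In both cases $\beta>\eta^2$. Hence $J=\{k+1,\dots,n\}$, and the minimum in (3.4) vanishes. For $l\ne k$, $z_J$ is an average of permutations of $(s_{k+1},\dots,s_n)$, so nothing is gained. For $l=k$, the constraint $2\delta(g-\delta)\le\eta^2$ means $\delta\le\phi$. ∎

The number $\phi$ is the eigenvalue shift of a $2\times2$ matrix, familiar from the quadratic residual bounds of Li and Li [8]. As $\eta/g\to0$ it is asymptotic to $\eta^2/(2g)$, a quarter of the second term in (2.6). The gap condition cannot be relaxed. At $g=\sqrt2\,\eta$, exchanging $v_k$ and $v_{k+1}$ becomes feasible, and the excess jumps from $g/2$ to at least $g$.

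## 4. Explicit bounds

### 4.1. Analysis

For $i\le k<j$ put $g_{ij}=s_i-s_j$. Let $\mathcal X$ be the set of nonnegative arrays $(x_{ij})_{i\le k<j}$ whose row and column sums are at most one. Its vertices are the indicators of matchings between $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$. Define

$$L(\tau)=\max\Big\{\sum x_{ij}g_{ij}:\ x\in\mathcal X,\ \sum x_{ij}g_{ij}^2\le\tau\Big\}, \tag{4.1}$$

$$\rho^2=\max\Big\{\sum_{i\le k}\xi_is_i:\ 0\le\xi_i\le1,\ \sum_{i\le k}\xi_i\le n-k,\ \sum_{i\le k}\xi_is_i^2\le2\eta^2\Big\}. \tag{4.2}$$

Dividing $x$ by four shows that $L(4\tau)\le4L(\tau)$.

*Upper bounds.* Take a maximizing triple in (3.1), relabeled so that $J=\{k+1,\dots,n\}$. Write $z=\sum_\pi\alpha_\pi s_\pi$ as a convex combination of the permuted vectors $s_\pi=(s_{\pi(1)},\dots,s_{\pi(n)})$. Since $F$ is affine in $z$,

$$\sum_\pi\alpha_\pi\|y-s_\pi\|^2=F(y,z)\le\eta^2 .$$

The set $\pi(J)$ contains as many indices $i\le k$ as it omits indices $j>k$. Pair them arbitrarily into a matching $M_\pi$. For $(i,j)\in M_\pi$ we have $i=\pi(a)$ and $j=\pi(b)$ with $a\in J$ and $b\notin J$. Since $y_b\ge y_a$,

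$$0\le g_{ij}\le(s_i-y_a)+(y_b-s_j),\qquad g_{ij}^2\le2(s_i-y_a)^2+2(y_b-s_j)^2 .$$

The array $x=\sum_\pi\alpha_\pi\mathbf 1_{M_\pi}\in\mathcal X$ therefore satisfies

$$\sum x_{ij}g_{ij}^2\le2\eta^2,\qquad \sum_{j\in J}z_j=\|A-\bar A\|^2+\sum x_{ij}g_{ij}. \tag{4.3}$$

For $p=2$ this proves $\mathcal E\le L(2\eta^2)$.

For general $p\ge2$, let $t=\|A-\bar A\|_{S_p}$ and $\rho_\pi^2=\sum_{(i,j)\in M_\pi}(\sigma_i-\sigma_j)^2$. Up to order, the vector $(\sigma_{\pi(a)})_{a\in J}$ arises from $(\sigma_{k+1},\dots,\sigma_n)$ by replacing $\sigma_j$ with $\sigma_i$ for each $(i,j)\in M_\pi$. Its $p$-norm is thus at most $t+\rho_\pi$. By convexity and the Cauchy–Schwarz inequality,

$$\omega_p^2=|z_J|_{p/2}\le\sum_\pi\alpha_\pi(t+\rho_\pi)^2\le(t+\rho_0)^2,\qquad \rho_0^2=\sum x_{ij}(\sigma_i-\sigma_j)^2 .$$

Put $\xi_i=\sum_jx_{ij}(1-\sigma_j/\sigma_i)^2$, with $\xi_i=0$ if $\sigma_i=0$. Then $0\le\xi_i\le1$, $\sum\xi_i\le n-k$, and $\sum\xi_is_i=\rho_0^2$. Moreover, by (4.3),

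$$\sum\xi_is_i^2=\sum x_{ij}\sigma_i^2(\sigma_i-\sigma_j)^2\le\sum x_{ij}g_{ij}^2\le2\eta^2 .$$

Hence $\rho_0\le\rho$, and so $\omega_p\le t+\rho$.

To bound $\rho$, let $\xi$ be any vector admissible in (4.2). Then

- $\sum\xi_is_i\le\sum\xi_is_i^2/s_k\le2\eta^2/s_k$;
- $\sum\xi_is_i\le(\sum\xi_i)^{1/2}(\sum\xi_is_i^2)^{1/2}\le\sqrt{2r}\,\eta$;
- $\xi_is_i\le\min(s_i,2\eta^2/s_i)$ for each $i$.

*Lower bounds.* Let $x\in\mathcal X$ satisfy $\sum x_{ij}g_{ij}^2\le\eta^2/2$. For $i\le k<j$ put

$$z_i=s_i-\sum_jx_{ij}g_{ij},\qquad z_j=s_j+\sum_ix_{ij}g_{ij}.$$

Then $z=Ds$, where $D$ is the symmetric doubly stochastic matrix whose only nonzero off-diagonal entries are $D_{ij}=D_{ji}=x_{ij}$. Thus $z\in\Pi$. Also,

$$F(s,z)=2s^T(s-z)=2\sum x_{ij}g_{ij}^2\le\eta^2 .$$

The triple $(\{k+1,\dots,n\},s,z)$ is feasible, and (3.1) gives $\mathcal E\ge L(\eta^2/2)$.

Finally, let $t=\|A-\bar A\|$, let $\xi$ be optimal in (4.2), and put $x_{ij}=\xi_i/(n-k)$. This array is in $\mathcal X$, and it satisfies $\sum x_{ij}g_{ij}^2\le2\eta^2$ and $\sum x_{ij}g_{ij}\ge\rho^2-t^2$. Hence $\mathcal E\ge L(2\eta^2)/4\ge(\rho^2-t^2)/4$. By the Cauchy–Schwarz inequality,

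$$\omega_2^2\ge\tfrac14(3t^2+\rho^2)\ge\tfrac3{16}(t+\rho)^2 .$$

### 4.2. Summary and discussion

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, with $L$ and $\rho$ defined in (4.1) and (4.2),*

$$L(\eta^2/2)\le\mathcal E\le L(2\eta^2)\le4L(\eta^2/2). \tag{4.4}$$

*For $2\le p\le\infty$, every outcome of (2.1) satisfies*

$$\|A-A\bar W\bar W^T\|_{S_p}\le\|A-\bar A\|_{S_p}+\rho, \tag{4.5}$$

*where, with the convention that a division by zero gives $+\infty$,*

$$\rho\le\min\Big(\frac{\sqrt2\,\eta}{\sigma_k},\ (2r)^{1/4}\sqrt\eta\Big),\qquad \rho^2\le\sum_{i\le k}\min\Big(\sigma_i^2,\frac{2\eta^2}{\sigma_i^2}\Big). \tag{4.6}$$

*For $p=2$ and every $A$, the worst-case error is at least $\sqrt3/4$ times the right-hand side of (4.5).*

The two constants in the first bound of (4.6) are best possible for all $k$ and $n$. To see this, take $\sigma_1=\dots=\sigma_k=1$, $\sigma_{k+1}=\dots=\sigma_n=0$, and $\eta^2=r/2$. A set $J$ containing $r$ indices $i\le k$ has $\beta=r/2$ at $\delta=0$. Hence

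$$\omega_2=\sqrt r=\sqrt2\,\eta/\sigma_k=(2r)^{1/4}\sqrt\eta .$$

The same example has $\mathcal E=L(2\eta^2)$. At the other end, Corollary 3.2 shows that $\mathcal E/L(\eta^2/2)\to1$ as $\eta\to0$ whenever $s_k>s_{k+1}$.

Theorem 4.1 contains both (1.1) and (2.6). Within a block of [9, eq. (3.2)], consecutive squared singular values differ by less than $1/(2k)$ times the largest one. Every $\sigma_i$ in the block $\Sigma_b$ thus satisfies $\|\Sigma_b\|^2/(2k)\le\sigma_i^2\le\|\Sigma_b\|^2$. The second bound in (4.6) then yields (1.1), now with constant one in front of $\varepsilon\|A\|$. As for (2.6), the arguments used to bound $\rho$ also give $L(2\eta^2)\le\min(\sqrt{2r}\,\eta,\,2\eta^2/g_{k,k+1})$.

In practice, (4.4) tells us which precision is needed. Suppose that the excess must not exceed a given tolerance. The condition that $L(2\eta^2)$ is within the tolerance is sufficient, and the same condition on $L(\eta^2/2)$ is necessary. The largest admissible $\eta$ is thereby located to within a factor two, that is, to within one bit of working precision. The perturbations that prove necessity leave all the eigenvalues of $G$ unchanged, so they cannot be detected from $\Lambda$.

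## 5. Perturbations bounded in the spectral norm

Backward errors of eigensolvers are often stated in the spectral norm. In this section we replace the last condition in (2.1) by the weaker condition $\|\Delta G\|_2\le\eta$. Weyl's inequality then gives $|\lambda_i-s_i|\le\eta$ for all $i$.

### 5.1. The spectral error

In this setting the worst case is determined by three singular values.

**Theorem 5.1.** *Assume (2.1) with $\|\Delta G\|_2\le\eta$ in place of $\|\Delta G\|\le\eta$. Let $l$ be the smallest index such that $s_l\le s_{k+1}+2\eta$. If $l=1$, then $\max\|R\|_2=\sigma_1$. Otherwise put $a=s_l$, $b=s_{l-1}$, and $\nu=s_{k+1}+\eta$. Then $\max\|R\|_2^2=a+\delta_*$, where*

$$\delta_*=\begin{cases}\tfrac12\big(b-a-\sqrt{(b-a)^2-4\eta^2}\big)&\text{if }(\nu-a)(b-\nu)\ge\eta^2,\\[1ex] \dfrac{\eta^2-(a-\nu)^2}{a+b-2\nu}&\text{otherwise.}\end{cases}$$

*Proof.* If $l=1$, perturb the eigenvalue of $v_1$ by $-\eta$ and those of $v_2,\dots,v_{k+1}$ by $+\eta$. Then $v_1$ can be discarded, which gives the largest possible error $\sigma_1$.

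Now let $l>1$. We have $|a-\nu|\le\eta<b-\nu$, and hence $a+b>2\nu$. On $[0,b-a]$ consider

$$h(\delta)=\delta(b-a-\delta)+(a+\delta-\nu)_+^2 .$$

Where $\delta\le\nu-a$, we have $\delta<(b-a)/2$, so $h$ is increasing. Where $\delta\ge\nu-a$, we have $h(\delta)=(a-\nu)^2+\delta(a+b-2\nu)$, which is also increasing. Since $h(0)\le\eta^2<h(b-a)$, the equation $h(\delta)=\eta^2$ has a unique solution. Solving it on the two pieces gives $\delta_*$.

For the upper bound, let $\tau=\|R\|_2^2$. This is the largest eigenvalue of $W_\perp^TGW_\perp$, so there is a unit vector $x$ in the range of $W_\perp$ with $Gx=\tau x+f$ and $f$ in the range of $\bar W$. The two terms on the right of

$$\Delta G\,x=(G+\Delta G-\tau I)x-f$$

are orthogonal. The first has norm at least $(\tau-\lambda_{k+1})_+\ge(\tau-\nu)_+$. Therefore

$$\|f\|^2+(\tau-\nu)_+^2\le\eta^2, \tag{5.1}$$

and in particular $\tau\le\nu+\eta<b$. Since $G$ has no eigenvalue in $(a,b)$,

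$$0\le x^T(G-aI)(G-bI)x=\|f\|^2-(\tau-a)(b-\tau).$$

This is Temple's inequality; see [10]. If $\tau\ge a$, it combines with (5.1) to give $h(\tau-a)\le\eta^2$. In all cases $\tau\le a+\delta_*$.

For attainment, put $c=\sqrt{\delta_*(b-a-\delta_*)}$ and $e=(a+\delta_*-\nu)_+$, so that $c^2+e^2=\eta^2$. The span of $v_{l-1}$ and $v_l$ has an orthonormal basis $(w,x)$ in which $G$ is the first matrix below. On this plane, let $\Delta G$ be the second:

$$\begin{bmatrix}b-\delta_*&c\\c&a+\delta_*\end{bmatrix},\qquad\begin{bmatrix}e&-c\\-c&-e\end{bmatrix}.$$

Let $\Delta Gv_i=\eta v_i$ for the other $k-1$ indices $i\le k+1$, and $\Delta Gv_j=0$ for $j>k+1$. Then $\|\Delta G\|_2=\eta$. The perturbed eigenvalue of $x$ is $\min(a+\delta_*,\nu)\le\nu$, and that of $w$ is at least $a+b-\nu>\nu$. The $k-1$ shifted eigenvalues are at least $\nu$, and the remaining ones are below $\nu$. So $x$ can be discarded, and then $\|R\|_2^2\ge x^TGx=a+\delta_*$. ∎

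The equation $h(\delta_*)=\eta^2$ shows that the classical bound $s_{k+1}+2\eta$ of (2.7) is attained only if this number is itself an eigenvalue of $G$. For every other matrix, Theorem 5.1 is strictly smaller.

### 5.2. The Frobenius error

Let $\psi(g)=\min(g,\eta^2/g)$, with $\psi(0)=0$, and define

$$\Psi=\max_{x\in\mathcal X}\sum x_{ij}\psi(g_{ij}).$$

This maximum is attained at a matching.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1,*

$$\Psi\le\max\|R\|^2-\|A-\bar A\|^2\le8\Psi .$$

*Proof.* For each pair $(i,j)$ of an optimal matching, put $\delta=\psi(g_{ij})$ and $c=\sqrt{\delta(g_{ij}-\delta)}$. In a suitable orthonormal basis of the span of $v_i$ and $v_j$, $G$ is the first matrix below. On this plane, let $\Delta G$ be the second:

$$\begin{bmatrix}s_i-\delta&c\\c&s_j+\delta\end{bmatrix},\qquad\begin{bmatrix}\delta&-c\\-c&-\delta\end{bmatrix}.$$

Let $\Delta G$ vanish on the unmatched singular vectors. Each block of $\Delta G$ has spectral norm $\sqrt{\delta g_{ij}}\le\eta$. The corresponding block of $G+\Delta G$ is $\operatorname{diag}(s_i,s_j)$, so its second basis vector can be discarded. Each pair contributes $\delta$ to the excess, which proves the lower bound.

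For the upper bound, let $w_a$ be the columns of $W$ and define

$$D_{ai}=(w_a^Tv_i)^2,\qquad N_{ai}=(w_a^T\Delta Gv_i)^2/\eta^2=(\lambda_a-s_i)^2D_{ai}/\eta^2 .$$

The matrix $D$ is doubly stochastic, and the row and column sums of $B=(D+N)/2$ are at most one. Since $|s_a-s_i|\le|\lambda_a-s_i|+\eta$, we have $(s_a-s_i)^2D_{ai}\le4\eta^2B_{ai}$. Together with $D_{ai}\le2B_{ai}$, this gives

$$|s_a-s_i|\,D_{ai}\le4\,\psi(|s_a-s_i|)\,B_{ai}. \tag{5.2}$$

We now use the decomposition of the excess in [11, Lem. 2.6], which follows from the double stochasticity of $D$:

$$\|R\|^2-\|A-\bar A\|^2=\sum_{i\le k<a}(s_i-s_k)D_{ai}+\sum_{a\le k<j}(s_k-s_j)D_{aj}.$$

In the first sum $s_i-s_k\le s_i-s_a$, and in the second $s_k-s_j\le s_a-s_j$. By (5.2), each sum is at most $4\Psi$. ∎

## 6. Examples

We return to the Frobenius model (2.1). All values below are obtained from the formulas above.

### 6.1. A rotation away from the truncation index

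Let $s=(3,2,0)$, $k=1$, and $\eta^2=2$. If $\zeta$ is the retained entry of $s(l,\delta)$, the squared error is $5-\zeta$.

For $l=1$, either $\zeta\ge2$, or $\zeta=0$ and $\beta\ge25/8$, which is infeasible. For $l=2$ and $\zeta\in[0,2]$,

$$\beta\ge2\zeta(2-\zeta)+(3-\zeta)^2/2,$$

with equality when $\zeta\ge1$. The least feasible value is $\zeta=5/3$. Thus $\mathcal E=4/3$, attained at $\bar W=\sqrt{5/6}\,v_2+\sqrt{1/6}\,v_3$. The worst perturbation loses $v_1$ entirely and mixes two vectors that should both have been discarded. For comparison, (4.4) gives $1\le\mathcal E\le7/4$, and (2.6) gives $\mathcal E\le2$.

### 6.2. One very small retained singular value

Let $k\ge2$, $\sigma_1=\dots=\sigma_{k-1}=1$, $\sigma_k=\eta<1$, and $\sigma_j=0$ for $j>k$. This is a mode 2 matrix in the terminology of [9]. In (4.2) the index $k$ contributes at most $\eta^2$, and the other indices contribute at most $2\eta^2$ in total. The error is therefore at most $\sqrt3\,\eta$. Bound (2.6) only gives $(2k)^{1/4}\sqrt\eta$ for small $\eta$, so it overestimates the error by an unbounded factor.

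### 6.3. Near optimality in double precision

Let $n=k+1$, $\sigma_1=1$, $\sigma_k=10^{-6}$, $\sigma_{k+1}=5\times10^{-7}$, and $\eta=10^{-15}$. Corollary 3.2 gives $\mathcal E\approx6.7\times10^{-19}$, and hence

$$\|A-A\bar W\bar W^T\|\le(1+1.4\times10^{-6})\,\|A-\bar A\| .$$

Even with all its constants set to one, a bound of the form (1.1) would contain the term $\eta/\sigma_k=2\times10^{-3}\,\|A-\bar A\|$. It would overestimate the loss due to rounding by three orders of magnitude.

## 7. Conclusion

Under the Frobenius model of [9], Theorem 3.1 gives the worst-case error of Gram LRA for every matrix and rank, in all Schatten $p$-norms with $p\ge2$. The explicit bounds of Theorem 4.1 put constant one on the truncation error and best possible constants on the $\eta/\sigma_k$ and $\sqrt\eta$ terms. They also determine, to within one bit, the precision needed to meet a prescribed excess. For perturbations bounded in the spectral norm, we found the spectral error exactly and the Frobenius excess to within a factor 8.

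We have not determined the latter quantity exactly, and we have not treated $p<2$, where the objective in (3.1) is no longer convex. Within the model (2.1) and for $p\ge2$, no further improvement is possible. A smaller bound would have to use more information on the rounding errors than their norm, such as their componentwise structure or their distribution.
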